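# Bounded Drift Is Not Lazy: A Wide Shallow Transformer Trained by Gradient Descent Beats Every Kernel Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network whose weights stay near initialization is usually identified with its neural tangent kernel (NTK). We show that this identification **fails for Transformers, by an exponential factor in sample complexity**. We study a shallow Transformer with LeCun initialization, with all weights trained together by gradient descent on the cross-entropy loss. There are three results. (a) On every dataset that the NTK separates, training at bounded drift converges, as the width grows, to an explicit nonlinear flow in which the ReLU weights are frozen but attention moves. (b) Along this flow the margin never falls below the NTK margin, which gives a true-loss bound that *improves* with the drift of the attention weights relative to that of the readout. (c) The model learns a family of retrieval tasks from polynomially many samples, at every width above a polynomial threshold, while its weights move by a vanishing distance. Every kernel method needs exponentially many samples on the same family.

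## 1 Introduction

A central aim of Transformer theory is to bound the true loss of the model that gradient descent finds, without first running the training. For fully connected networks, such bounds come from linearization. A wide network is nearly linear in its weights on a ball of fixed radius, so it learns what its tangent kernel learns (Arora et al., 2019; Cao & Gu, 2019).

Mwigo & Dasgupta bring this program to a shallow Transformer. They bound the true loss under *bounded drift*, $\|\theta^t-\theta^0\|\le R$, and interpret this condition as the lazy regime. They leave feature learning open, expecting it to require larger drift. We ask what a wide Transformer actually does inside that ball.

It turns out to learn features. Attention depends on the weights through $M=W_K^\top W_Q/\sqrt m$, where $m$ is the width. The spectral norm of $W_K$ grows like $\sqrt m$, so a bounded change in $W_Q$ changes $M$ by an amount that does not shrink with $m$. Under the squared loss, a well-conditioned model interpolates before this matters. Under the cross-entropy loss training continues, and attention moves while the ReLU weights are still frozen.

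The analysis has three steps. First, we reduce gradient descent, with polynomial error bounds, to a recursion for $M$ and one function $g$. Second, we identify the limit of this recursion and bound its true loss. Third, we solve the recursion on retrieval tasks, where the label is the value attached to the key that scores highest in a hidden direction.

*The main contribution is an exponential separation inside the bounded-drift class. On sequences of length $T$, the Transformer reaches true loss $O(1/T)$ from $T^{O(1)}$ samples, at every width above $T^{O(1)}$, with drift tending to zero as $T$ grows. Every kernel method, including the model's own NTK, needs $2^{\Omega(T)}$ samples to reach loss below $0.96$.*

## 2 Related Work

**Generalization bounds for Transformers.** Edelman et al. (2022) and Trauger & Tewari (2024) bound the generalization gap using weight norms. Mwigo & Dasgupta combine such a bound with the squared-loss convergence theorem of Wu et al. (2023). Arda et al. (2026) analyze a multi-head model near initialization, for targets in the associated kernel space.

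**Leaving the kernel regime.** Laziness depends on the output scale (Chizat et al., 2019), and a narrow bottleneck can destroy linearity (Liu et al., 2020). The matrix $M$ acts as such a bottleneck. Exponential-type losses eventually drive homogeneous models out of the kernel regime (Moroshko et al., 2020; Lyu et al., 2024), after a drift comparable to the norm of the initialization. Our margin computation adapts that of Lyu & Li (2020). Feature learning at infinite width can also be obtained by changing the parametrization (Yang & Hu, 2021; for attention, arXiv:2612.50218).

**Training dynamics of attention.** Tarzanagh et al. (2023) and Varre et al. (2026) study the implicit bias of softmax layers. Wang et al. (2024) and Marion et al. (2025) prove that simplified attention layers learn token selection. Han & Ghoshdastidar (2026) show that attention learning can lag the output layer. Our tasks are related to single-location regression (Marion et al., 2025; Duranthon et al., 2025) and pointer value retrieval (Zhang et al., 2021).

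**Separations from kernels.** Separations for other architectures appear in Allen-Zhu & Li (2019), Daniely & Malach (2020) and Abbe et al. (2022). Our lower bound uses the dimension-counting method of this literature (see also Kamath et al., 2020). We also use the known idea that nearly orthogonal examples receive nearly equal weights (Hsu et al., 2021; Frei et al., 2022).

**Positioning of the present work.** We know of no earlier separation from kernel methods that holds at all large widths within a width-independent distance of a standard initialization. Ours uses no layerwise training, weight decay, merged query-key matrix or layer-dependent learning rate.

## 3 Preliminaries

### 3.1 Problem Setup

Matrix norms are Frobenius norms unless marked otherwise, and $\operatorname{avg}$ is a uniform average. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

#### 3.1.1 Training Examples

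The examples $(X_n,y_n)$, $n\le N$, are drawn independently from $\mathcal D$, with $y_n\in\{\pm1\}$. A sequence $X$ has tokens $x_1,\dots,x_T$ in
$$\mathcal Z=\{z\in\mathbb R^d:\|z\|\le B,\ z^{(1)}\ge1\}.$$
The first coordinate acts as a bias and keeps attention outputs away from zero.

#### 3.1.2 Model

We use the model of Mwigo & Dasgupta, writing $T$ and $m$ for their $d_s$ and $d_m$. The parameters $\theta$ are $W_Q,W_K,W_V\in\mathbb R^{m\times d}$ and $w_O\in\mathbb R^m$. With $\sigma$ the ReLU and $\sigma'(0)=0$,
$$f_\theta(X)=\operatorname{avg}_i\,w_O^\top\sigma(W_Vz_i),\qquad z_i=\sum_j\operatorname{softmax}_j(x_j^\top Mx_i)\,x_j,\qquad M=\frac{W_K^\top W_Q}{\sqrt m}.$$

#### 3.1.3 Initialization

All entries are independent. Those of $W_Q,W_K,W_V$ are $\mathcal N(0,1/d)$, and those of $w_O$ are $\mathcal N(0,1/m)$. We write $R_Q,R_K,R_V,R_O$ for the current distances of the four blocks from initialization.

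#### 3.1.4 Empirical Loss

Let $\ell(u)=\log(1+e^{-u})$. Gradient descent with step sizes $\gamma_t>0$ on $\operatorname{avg}_n\ell(y_nf_\theta(X_n))$ can be written as
$$\theta^{t+1}=\theta^t+h_t\sum_n\alpha_n^ty_n\nabla\hat F_{\theta^t}(X_n),\qquad \hat F_\theta=\sqrt{d/m}\,f_\theta .$$
Here $\alpha^t$ is the probability vector proportional to $|\ell'_n|=|\ell'(y_nf_{\theta^t}(X_n))|$, and
$$h_t=\gamma_t\sqrt{m/d}\,\operatorname{avg}_n|\ell'_n|,\qquad s_t=\sum_{t'<t}h_{t'} .$$

Our results require only an upper bound $h_t\le h$. The **constant** step $\gamma_t=h\sqrt{d/m}$ satisfies it. So does the **normalized** step that makes $h_t=h$ (cf. Nacson et al., 2019). Under either schedule, $h_t$ is bounded below while $\theta^t$ is bounded, so every value of $s_t$ considered below is eventually passed.

#### 3.1.5 True Loss

We use the classification error and the squared loss at the best output scale:
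$$\operatorname{err}(f)=\mathbb P(yf(X)\le0)\ \le\ \mathcal L_{\mathcal D}(f)=\inf_{c>0}\mathbb E(cf(X)-y)^2 .$$

### 3.2 The ReLU feature map

Let $\mathcal H=L^2(\mathcal N(0,I_d))$ and $\phi(z)=\sigma(\langle\cdot,z\rangle)\in\mathcal H$. The map $\phi$ is 1-Lipschitz, and it is continuously differentiable away from zero. For $g\in\mathcal H$, write $g(z)=\langle g,\phi(z)\rangle$.

If $\psi$ is the angle between $z$ and $z'$, then $K(z',z)=\langle\phi(z'),\phi(z)\rangle$ satisfies (Cho & Saul, 2009)
$$K=\frac{\|z\|\|z'\|}{2\pi}\big(\sin\psi+(\pi-\psi)\cos\psi\big),\qquad \nabla_zK=\frac{(\pi-\psi)z'+\|z'\|\sin\psi\;z/\|z\|}{2\pi}.\tag{1}$$

Define
$$\Phi_M(X)=\operatorname{avg}_i\phi(z_i),\qquad \Gamma_n(g,M)=y_n\langle g,\Phi_M(X_n)\rangle,\qquad\Gamma=\min_n\Gamma_n .$$
We have $dz_i=\mathrm{Cov}_i\,(dM)\,x_i$, where $\mathrm{Cov}_i$ is the token covariance under the $i$-th attention row. Hence $\Phi_M$ is $B^3$-Lipschitz in $M$.

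### 3.3 Margin bound

We use the following theorem of Bartlett & Shawe-Taylor (1999). Suppose the inputs lie in a Hilbert ball of radius $r$. With probability $1-\delta$, for all $\mu>0$, every unit vector with margin at least $\mu$ on all $N\ge2$ examples has error at most
$$C\big((r/\mu)^2\log^2N+\log(1/\delta)\big)/N.$$

## 4 Results

### 4.1 Reducing gradient descent to attention and one function

Let $M^t$ be the attention matrix at step $t$, and set
$$g^t=\sum_{t'<t}h_{t'}\sum_n\alpha_n^{t'}y_n\Phi_{M^{t'}}(X_n).\tag{2}$$

**Lemma 1.** *Let $S\ge1$, $\zeta\in(0,1)$, $m\ge(2dBSN/\zeta)^C$ and $h_t\le1$. With probability $1-\zeta$ over the initialization, the following hold for every training set and every $t$ with $s_t\le S$. All margins are evaluated at $(g^t,M^t)$.*

1. *$|\hat F_{\theta^t}(X)-\langle g^t,\Phi_{M^t}(X)\rangle|\le\zeta$ for all $X\in\mathcal Z^T$.*
2. *$M^{t+1}=M^t+\frac{2h_t}d\big(\sum_n\alpha^t_n\nabla_M\Gamma_n+E^t\big)$, with $\|E^t\|\le\zeta$.*
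3. *$\sum_n\alpha_n^t\Gamma_n\le\max(\Gamma,0)+\zeta$.*
4. *Up to additive errors $\zeta$, we have $R_V=0$, $R_O=\|g^t\|$ and $R_Q=R_K=\frac{\sqrt d}2\|M^t-M^0\|$.*

The proof is in Appendix A. It also shows that the tangent kernel of $\hat F$ at initialization approaches $\langle\Phi_{M^0}(X),\Phi_{M^0}(X')\rangle$. We therefore call $\Gamma_{\rm NTK}=\max_{\|g\|\le1}\Gamma(g,M^0)$ the NTK margin.

### 4.2 The limiting flow and its true loss

A **margin flow** is a Lipschitz curve $(g(s),M(s))$ that starts at $(0,M^0)$ and satisfies, for almost every $s$,
$$\dot g=\sum_n\alpha_ny_n\Phi_M(X_n),\qquad\dot M=\frac2d\sum_n\alpha_n\nabla_M\Gamma_n,\tag{3}$$
where $\alpha(s)$ is a measurable probability vector supported on $\arg\min_n\Gamma_n$.

**Theorem 2.** *Fix $N,d,T,B$, $S\ge1$, and $\Gamma_*,\delta\in(0,1)$.*

*(a) If $\Gamma_{\rm NTK}>0$, there is a unique margin flow on $[0,S]$. For $s>0$ it satisfies $\|g(s)\|\ge s\,\Gamma_{\rm NTK}$ and*
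$$\frac{\Gamma(g(s),M(s))}{\|g(s)\|}\ \ge\ \Gamma_{\rm NTK}\exp\Big(\frac{d\,\|M(s)-M^0\|^2}{\|g(s)\|^2}\Big).\tag{4}$$

*(b) Suppose $m$ is large enough and $\sup_t h_t$ is small enough. With probability $1-\delta$ over the initialization, for every training set with $\Gamma_{\rm NTK}\ge\Gamma_*$ and every $s_t\le S$, the pair $(g^t,M^t)$ is within $\delta$ of $(g(s_t),M(s_t))$.*

Since $R_O\approx\|g\|\ge s\,\Gamma_{\rm NTK}$, the flow describes training up to any fixed drift radius.

*Proof.* Give $\Theta=(g,M)$ the squared norm $\|g\|^2+\frac d2\|M\|^2$. Then (3) reads $\dot\Theta=\sum_n\alpha_n\nabla\Gamma_n$.

*Uniqueness.* Every relevant $g$ lies in the closed convex hull $\mathcal C$ of $\pm(S+1)\phi(\mathcal Z)$, which is compact. By (1), the functions in $\mathcal C$ have uniformly Lipschitz gradients on $\mathcal Z$. Also, $z_i$ has bounded first and second derivatives in $M$, and $\Phi_M$ is Lipschitz. So for a data-independent constant $C_0$, on $\mathcal C\times\mathbb R^{d\times d}$,
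$$|\Gamma_n(\Theta')-\Gamma_n(\Theta)-\langle\nabla\Gamma_n(\Theta),\Theta'-\Theta\rangle|\le C_0\|\Theta'-\Theta\|^2 .$$
For two margin flows this gives
$$\langle\dot\Theta,\Theta'-\Theta\rangle\ge\Gamma(\Theta')-\Gamma(\Theta)-C_0\|\Theta'-\Theta\|^2.$$
Adding the symmetric inequality and applying Grönwall's lemma proves uniqueness.

*Existence and convergence.* Consider trajectories obeying (2) and items 2–3 of Lemma 1, with $\zeta$ and the steps tending to zero, and with converging data and $M^0$. Such trajectories exist for any data: take Euler steps with $\alpha$ concentrated on a minimizer.

By Arzelà–Ascoli, a subsequence of their interpolations converges uniformly, with weights converging weak-$*$. The limit satisfies (3) and $\sum_n\alpha_n\Gamma_n\le\max(\Gamma,0)$ almost everywhere.

Where $\Gamma>0$, the weights are therefore supported on minimizers. At almost every time, all minimizing $\Gamma_n$ have the same derivative as $\Gamma$. Hence, where $\Gamma>0$,
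$$\dot\Gamma=\|\dot g\|^2+\tfrac d2\|\dot M\|^2\ge0.\tag{5}$$

Let the unit vector $g_*$ attain $\Gamma_{\rm NTK}$. As $s\to0$ we have $\langle g_*,\dot g\rangle\ge\Gamma_{\rm NTK}-o(1)$, so $g(s)\ne0$ for small $s>0$. Since
$$\tfrac12\tfrac{d}{ds}\|g\|^2=\sum_n\alpha_n\Gamma_n\le\max(\Gamma,0),$$
the margin is positive at arbitrarily small times. By (5) it stays positive, so the limit is a margin flow.

The same argument applies to limits of exact flows. By uniqueness, convergence is thus uniform over compact sets of data and $M^0$ with $\Gamma_{\rm NTK}\ge\Gamma_*$. Part (b) follows from Lemma 1 and $\mathbb E\|M^0\|^2=1$.

*Margin growth.* Put $\rho=\|g\|$, so that $\rho\dot\rho=\Gamma$. By (5) and $|\dot\rho|\le\|\dot g\|$,
$$\frac d{ds}\log\frac\Gamma\rho=\frac{\|\dot g\|^2-\dot\rho^2+\frac d2\|\dot M\|^2}{\Gamma}\ge\frac{d\,\|\dot M\|^2}{2\Gamma}.$$
Near zero, $\Gamma\ge\int\|\dot g\|^2\ge(\Gamma_{\rm NTK}-o(1))\rho$. By Cauchy–Schwarz,
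$$\|M-M^0\|^2\le\int\Gamma\cdot\int\frac{\|\dot M\|^2}\Gamma=\frac{\rho^2}2\int\frac{\|\dot M\|^2}\Gamma .$$
These three facts give (4). Finally, $\dot\rho=\Gamma/\rho\ge\Gamma_{\rm NTK}$. ∎

**Corollary 3.** *In the setting of Theorem 2, let $N\ge2$, let $m$ be large enough, and let the steps be small enough. With probability $1-\delta$, if $\Gamma_{\rm NTK}\ge\Gamma_*$, then for all $t$ with $1/S\le s_t\le S$,*
$$\operatorname{err}(f_{\theta^t})\le\frac CN\left[\frac{B^2\log^2N}{\Gamma_{\rm NTK}^2}\exp\Big(-\frac{4(R_Q^2+R_K^2)}{R_O^2}\Big)+d^2\log\frac{2SB}{\Gamma_*}+\log\frac2\delta\right].$$

*Proof.* Equation (3) gives $\|M(s)-M^0\|\le S^2B^4$. Take a $\Gamma_*/(8B^3)$-net of this ball. The net is independent of the sample, and its log-cardinality is $O(d^2\log(2SB/\Gamma_*))$.

At time $s_t$, let $\mu$ be the left side of (4), let $\bar g=g/\|g\|$, and let $M'$ be the nearest net point. All training examples have $y\langle\bar g,\Phi_{M'}(X)\rangle\ge7\mu/8$.

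Since $\|g\|\ge\Gamma_*/S$, we can apply Lemma 1 and Theorem 2(b) with enough accuracy to ensure two things:

- Every example misclassified by $f_{\theta^t}$ has $y\langle\bar g,\Phi_{M'}(X)\rangle<\mu/2$.
- $\mu\ge\frac12\Gamma_{\rm NTK}\exp(2(R_Q^2+R_K^2)/R_O^2)$.

Apply Section 3.3 to the positively labeled points $(y\Phi_{M'}(X),B)$ and the direction $(\bar g,-\mu/(2B))$. A union bound over the net completes the proof. ∎

Dropping the exponential factor gives a bound that can be computed before training. We next show how much the motion of attention can gain.

### 4.3 Retrieval tasks and a lower bound for kernels

A **retrieval task** consists of the following.

- Keys $k_1,\dots,k_T$ in the unit ball of $\mathbb R^{d_k}$. Their joint law is arbitrary, except that it is invariant under applying one orthogonal map to all keys.
- Independent uniform values $v_1,\dots,v_T\in\{\pm1\}$, independent of the keys.
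- A hidden unit vector $u$. The label is $y=v_{j^*}$, where $j^*$ is the first maximizer of $\langle u,k_j\rangle$.

For $L\ge8$, let $p_{\rm gap}$ be the probability that the two largest scores $\langle u,k_j\rangle$ differ by less than $1/L$. The task has **size $L$** if $2\le T\le L$, $d_k\le L$ and $p_{\rm gap}\le1/2$.

Put $c_j=(k_j,v_j)$. For a signal strength $\varepsilon\in(0,1)$, the tokens are
$$x_j=\sqrt d\,\hat x_j,\qquad\hat x_j=e_0+\xi+\varepsilon c_j .$$
The three summands occupy disjoint coordinates. The vector $e_0$ is the first basis vector. The *context* $\xi$ is an independent uniform unit vector in the remaining $d-d_k-2$ coordinates, shared by the tokens of one sequence. We may take $B=2\sqrt d$. The law of $X$ does not depend on $u$.

In the **rotary task**, $d_k=T$ and
$$k_j=\frac{G_1\cos(2\pi j/T)+G_2\sin(2\pi j/T)}{\sqrt{\|G_1\|^2+\|G_2\|^2}},$$
where $G_1,G_2$ are independent standard Gaussian vectors.

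Its top gap is $2\varrho\sin(\pi/T)\sin\chi$, where $\varrho^2\sim\mathrm{Beta}(1,T-1)$ and $\chi$ is uniform on $[0,\pi/T]$. Each of the events $\varrho<1/T$ and $\chi<\pi/T^2$ has probability at most $1/T$. Outside them the gap is at least $8/T^4$. So for $T\ge4$ the task has size $T^4$, with $p_{\rm gap}\le2/T$.

**Lemma 4.** *Consider the rotary task with $T\ge800$, and put $l=\lfloor T/200\rfloor$. Let $\mathcal V$ be a random linear space of functions of $X$, of dimension at most $10^l$, whose law does not depend on $u$. Then for some $u$,*
$$\mathbb E_{\mathcal V}\inf_{f\in\mathcal V}\mathcal L_{\mathcal D}(f)\ge0.96 .$$

This covers every kernel method with fewer than $10^l$ samples, under any loss or regularization. Its output lies in the span of the kernel sections at the training inputs and one offset function. The kernel may be random and may depend on unlabeled data.

*Proof.* Work in $L^2$ of $(G_1,G_2,v,\xi)$. The label is
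$$y_u=\sum_jv_jI_j(\langle u,G_1\rangle,\langle u,G_2\rangle),$$
where $I_j$ is the indicator of a planar sector of angle $2\pi/T$. Split $y_u=y_u^{<}+y_u^{\ge}$ according to whether the Hermite degree in $(G_1,G_2)$ is below $l$.

A planar polynomial of degree below $l$ contains only angular frequencies of modulus below $l$. Each angular Fourier coefficient of $I_j$ has modulus at most $1/T$. Therefore $\|y_u^<\|^2\le T\cdot2l/T^2\le0.01$.

By Mehler's formula, the degree-$r$ parts of $y_u$ and $y_{u'}$ have correlation $\langle u,u'\rangle^r$. So $|\langle y_u^\ge,y_{u'}^\ge\rangle|\le|\langle u,u'\rangle|^l$. For independent uniform $u,u'$, the operator $\Sigma=\mathbb E_u\,y_u^\ge\otimes y_u^\ge$ satisfies
$$\|\Sigma\|_{\rm HS}^2\le\mathbb E\langle u,u'\rangle^{2l}=\prod_{i<l}\frac{2i+1}{T+2i}\le100^{-l}.$$

Let $\Pi_{\mathcal V}$ be the projection onto $\mathcal V\cap L^2$. Then
$$\mathbb E_u\|\Pi_{\mathcal V}y_u^\ge\|^2=\operatorname{tr}(\Pi_{\mathcal V}\Sigma)\le10^{l/2}10^{-l}\le0.01.$$
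Hence $\mathbb E_u\|\Pi_{\mathcal V}y_u\|^2\le0.04$. Averaging over $\mathcal V$ completes the proof. ∎

### 4.4 The population dynamics and their stability

For a query $q=(q_k,q_v)$ and a readout $a=(a_k,a_v)$ in $\mathbb R^{d_k}\times\mathbb R$, define
$$p_j=\operatorname{softmax}_j\langle q,c_j\rangle,\qquad\bar c(q;X)=\sum_jp_jc_j=(\bar k,\bar v),\qquad J(a,q)=\mathbb E\,y\langle a,\bar c(q;X)\rangle .$$
At $q=(\beta u,0)$, write $\bar v_\beta$ for $\bar v$, and set $P(\beta)=\mathbb Ep_{j^*}$. Let $(a_*,\beta)$ solve
$$\dot a_*=P(\beta),\qquad\dot\beta=a_*P'(\beta),\qquad a_*(0)=\beta(0)=0,\tag{6}$$
and put $\vartheta_*(\tau)=\big((0,a_*),(\beta u,0)\big)$.

From here on, $\mathcal P$ denotes any quantity bounded by $L^{O(1)}$. A generic Grönwall estimate would amplify sampling errors exponentially over the time we need. The next lemma shows that the amplification is only polynomial.

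**Lemma 5.** *For a task of size $L$:*

*(a) If $\tau\ge L^5$, then $\mathbb E(\bar v_{\beta(\tau)}-y)^2\le4p_{\rm gap}+4\sqrt2L^{-5/2}$.*

*(b) Suppose a measurable curve satisfies $\|\vartheta(\tau)-\int_0^\tau\nabla J(\vartheta)\|\le\omega$ on an initial segment of $[0,2L^5]$, with $\omega\le L^{-C}$. Then $\|\vartheta-\vartheta_*\|\le\mathcal P\omega$ on that segment.*

*Proof.* We have $1/T\le P\le1$ and
$$P'=\mathbb E\,p_{j^*}\sum_jp_j\langle u,k_{j^*}-k_j\rangle\in[0,2].$$
Differentiating each nonnegative summand gives $|P''|\le4P'$. From (6), $\tau/T\le a_*\le\tau$ and $\beta\le\tau^2$.

(a) Let $D(\beta)$ be the expectation of $1-p_{j^*}$ restricted to the event that the gap is at least $1/L$. This function is nonincreasing, and $P'\ge D/(TL)$. Integrating $\dot P=a_*P'^2$ gives
$$1\ge\frac{\tau^2D(\beta(\tau))^2}{2T^3L^2}.$$
So $D\le\sqrt2L^{-5/2}$ for $\tau\ge L^5$. Now use $(\bar v_\beta-y)^2\le4(1-p_{j^*})$.

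(b) First, $P'(0)\ge1/(4L^2)$ and $\frac d{d\tau}(1/P')\le4a_*$. Thus on $[1,2L^5]$, each of $a_*,\beta,P,P'$ lies between $1/\mathcal P$ and $\mathcal P$.

Flipping all values shows that $J$ is unchanged when $(a_k,q_v)$ is negated. On $a_k=0$, $q_v=0$, we have $J=a_v\,\mathbb Ep_{j^*}$, which is even in the component $q_\perp$ of $q_k$ orthogonal to $u$. It follows that $\dot\vartheta_*=\nabla J(\vartheta_*)$. It also follows that $H(\tau)=\nabla^2J(\vartheta_*)$ splits into three blocks.

We claim that the propagator of $\dot\Delta=H\Delta$ has norm at most $\mathcal P$ between any times $\tau_0\le\tau\le2L^5$. On $[0,1]$ we have $\|H\|_{\rm op}=O(1)$, so assume $\tau_0\ge1$.

*The block $(a_v,\beta)$.* Write $\Delta\beta=P'(\beta)\,x$. The equations become
$$\dot x=\Delta a_v,\qquad \tfrac d{d\tau}\Delta a_v=P'^2x.$$
This system has nonnegative coefficients and the positive solution $(a_*,P)$. Any solution is therefore dominated coordinatewise by the multiple of $(a_*,P)$ that dominates it at $\tau_0$. The growth is at most $\mathcal P$.

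*The block $q_\perp$.* By orthogonal invariance,
$$\mathbb Ep_{j^*}(q_k)\le\mathbb E\max_jp_j(q_k)=P(\|q_k\|),$$
with equality at $q_k=\beta u$. Expanding to second order in $q_\perp$, the top eigenvalue of this block is at most $a_*P'/\beta=\dot\beta/\beta$. The growth is at most $\beta(\tau)/\beta(\tau_0)\le\mathcal P$.

*The block $(a_k,q_v)$.* The $a_ka_k$ entries vanish, and the mixed entry is $\mathbb E\,y\operatorname{Cov}_p(k,v)=P'u$. Since $\partial\bar v/\partial q_v=1-\bar v^2$, the last entry is
$$-2a_*\,\mathbb E[y\bar v-(y\bar v)^3].$$
Given the keys, $y\bar v=p+Z$, where $p=p_{j^*}=\max_jp_j$. The variable $Z$ is symmetric, with $\mathbb EZ^2\le(1-p)\min(p,1-p)$. Hence
$$\mathbb E[(p+Z)-(p+Z)^3]\ge p(1-p)\big(1+p-3\min(p,1-p)\big)\ge0 .$$
So the top eigenvalue of the block is at most
$$P'\le\frac12\Big(\frac P{a_*}+\frac{a_*P'^2}P\Big)=\frac12\frac d{d\tau}\log(a_*P).$$
The growth is again at most $\mathcal P$, which proves the claim.

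Finally, put $\Delta=\int_0^\tau\nabla J(\vartheta)-\vartheta_*$. The second and third derivatives of $J$ are at most $\mathcal P$ within distance 2 of $\vartheta_*$. While $\|\Delta\|\le1$, therefore,
$$\|\dot\Delta-H\Delta\|\le\mathcal P(\omega+\|\Delta\|^2).$$
Duhamel's formula gives $\|\Delta(\tau)\|\le\mathcal P(\omega+\sup_{[0,\tau]}\|\Delta\|^2)$. Since $\Delta(0)=0$ and $\omega\le L^{-C}$, continuity gives $\|\Delta\|\le2\mathcal P\omega$ throughout. ∎

### 4.5 Main result

**Theorem 6.** *There is an absolute constant $C$ for which the following holds. Take any retrieval task of size $L$, and let*
$$N\ge L^C,\qquad\varepsilon=N^{-5/8},\qquad d\ge N^{12},\qquad m\ge d^C .$$
*Put $\nu=\sqrt{2/3}\,d\varepsilon^2$ and $\tau_t=\nu s_t$. Train all weights by gradient descent with $\nu h_t\le N^{-8}$. With probability at least $1-1/L$, for every $t$ with $1/L\le\tau_t\le2L^5$:*

*(a) $\|\theta^t-\theta^0\|\le1/N$, and every training example is classified correctly.*

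*(b) For some $c_t>0$, we have $\mathbb E\big(c_tf_{\theta^t}(X)-\bar v_{\beta(\tau_t)}\big)^2\le L^{-2}$, where $\beta$ solves (6).*

*(c) If $\tau_t\ge L^5$, then $\mathcal L_{\mathcal D}(f_{\theta^t})\le8p_{\rm gap}+1/L$.*

*Proof.* Write $\mathbf o$ for any quantity of norm at most $\mathcal PN^{-1/10}$. The exponents in $\mathcal P$ do not depend on the constant $C$ of the theorem, which we choose last.

**Step 0: Rescaling.** Apply Lemma 1 with $S=1$ and $\zeta=N^{-8}$. This covers the whole time range, because $2L^5/\nu\le1$. Let $\Pi$ extract the coordinates that hold $c_j$, and set
$$\eta_t=\nu h_t,\qquad Q=\varepsilon d\,\Pi M,\qquad\tilde g(\hat z)=\tfrac\nu d\,g(\sqrt d\,\hat z),\qquad\tilde\Gamma_n=\tfrac\nu d\Gamma_n .$$
Token $i$ has query $q_i=Q\hat x_i$ and rescaled attention output $\hat z_i=e_0+\xi+\varepsilon\bar c(q_i;X)$. By (2) and Lemma 1,
$$\tilde g^t=\sum_{t'<t}\eta_{t'}\sum_n\alpha_n^{t'}y_n\operatorname{avg}_iK(\hat z^{t'}_{n,i},\cdot),\tag{7}$$
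$$Q^{t+1}-Q^t=\eta_t\Big[\sum_n\alpha^t_ny_n\operatorname{avg}_i\,\partial_q\bar c(q^t_{n,i};X_n)\,\tfrac3\varepsilon\Pi\nabla\tilde g^t(\hat z^t_{n,i})\,\hat x_{n,i}^\top+O(\zeta)\Big].\tag{8}$$

Let $\hat z=e_0+\xi+\varepsilon c$ and $\hat z'=e_0+\xi'+\varepsilon c'$, with $\|c\|,\|c'\|\le\sqrt2$. By (1), we always have $K=O(1)$ and $\Pi\nabla K=O(\varepsilon)$. If $\xi=\xi'$, then $K=1+O(\varepsilon^2)$. If $|\langle\xi,\xi'\rangle|\le\varepsilon^4$, expanding around the angle $\pi/3$ gives
$$\begin{aligned}K&=\kappa_1+\tfrac{\varepsilon^2}3\langle c,c'\rangle+\kappa_2\varepsilon^2(\|c\|^2+\|c'\|^2)+O(\varepsilon^4),\\ \tfrac3\varepsilon\Pi\nabla_{\hat z}K&=c'+6\kappa_2c+O(\varepsilon^2),\end{aligned}\tag{9}$$
where $\kappa_1=\frac13+\frac{\sqrt3}{2\pi}<1$ and $\kappa_2=\frac{\sqrt3}{8\pi}$. In particular,
$$\|\Pi\nabla\tilde g^t(\hat z)\|\le\mathcal P\varepsilon,\qquad\|Q^{t+1}-Q^t\|\le\mathcal P\eta_t.\tag{10}$$

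For $\vartheta=(a,q)$, let $U_n(\vartheta)=\nabla_\vartheta\,y_n\langle a,\bar c(q;X_n)\rangle$. With probability $1-1/L$, the conclusion of Lemma 1 holds together with the following events.

- $|\langle\xi_n,\xi_{n'}\rangle|\le\varepsilon^4$ for $n\ne n'$, and $\bar y=\operatorname{avg}_ny_n$ satisfies $|\bar y|\le N^{-2/5}$.
- $\|Q^0e\|\le N^{-1/10}$ when $e$ is $e_0$, any $\xi_n$, or any basis vector of the $c$-coordinates. Given $Q^0$, a fresh $\xi$ violates this bound with probability at most $N^{-1/10}$.
- Uniformly on a prescribed ball of radius $\mathcal P$, we have $\operatorname{avg}_nU_n=\nabla J+\mathbf o$ and $\operatorname{avg}_n\bar c(q;X_n)=\mathbb E\bar c(q;X)+\mathbf o$.

The first two follow from Markov's inequality and union bounds, using $\mathbb E\langle\xi,\xi'\rangle^2\le2/d$, $\mathbb E\bar y^2=1/N$ and $\mathbb E\|Q^0e\|^2=(d_k+1)\varepsilon^2$. The third follows from Hoeffding's inequality and a net in dimension $2d_k+2$, since these functions are bounded and Lipschitz with constants $\mathcal P$.

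**Step 1: All examples receive nearly equal total weight.** Let
$$A^t=\sum_{t'<t}\eta_{t'}\alpha^{t'},\qquad\kappa=1-\kappa_1,\qquad\bar K=\kappa I+\kappa_1\mathbf y\mathbf y^\top,$$
where $\mathbf y$ is the label vector. Write the vector of margins as $\tilde\Gamma^t=\bar KA^t+r^t$. Then $r^0=0$ and
$$\|r^{t+1}-r^t\|_\infty\le\mathcal P\varepsilon^2\eta_t .$$
Indeed, the new terms in (7) differ from those given by $\bar K$ by $O(\varepsilon^2\eta_t)$. By (10), the evaluation points move by at most $\mathcal P\varepsilon\eta_t$, in directions where $\tilde g^t$ has slope at most $\mathcal P\varepsilon$.

Define comparison weights $A_*^t$ and a scalar $\mu_t$ by equalizing all margins:
$$\bar KA_*^t+r^t=\mu_t\mathbf 1,\qquad\mathbf 1^\top A_*^t=\tau_t .$$
We have
$$\bar K^{-1}=\frac1\kappa\Big(I-\frac{\kappa_1\mathbf y\mathbf y^\top}{\kappa+\kappa_1N}\Big).$$
So $\|\bar K^{-1}\|_{\infty\to\infty}=O(1)$, and each entry of $\bar K^{-1}\mathbf 1$ is $(1+O(|\bar y|))/\kappa$. Since $N\varepsilon^2=N^{-1/4}$, solving the system gives
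$$\mu_t=\frac{\kappa\tau_t}N(1+\mathbf o),\qquad\alpha^t_{*,n}:=\frac{A^{t+1}_{*,n}-A^t_{*,n}}{\eta_t}=\frac{1+\mathbf o}N .$$
Thus $\alpha_*^t$ is a probability vector.

Put $e^t=A^t-A^t_*$. Then $\mathbf 1^\top e^t=0$, $\|e^t\|_1\le2\tau_t$ and $\tilde\Gamma^t=\mu_t\mathbf 1+\bar Ke^t$. Consequently,
$$\langle\alpha_*^t,\tilde\Gamma^t\rangle=\mu_t-\langle r^{t+1}-r^t,e^t\rangle/\eta_t\ge\mu_t-\mathcal P\varepsilon^2\tau_t\ge0 .$$
This quantity is also at least $\min_n\tilde\Gamma^t_n$. Item 3 of Lemma 1 therefore gives $\langle\alpha^t-\alpha_*^t,\bar Ke^t\rangle\le\zeta$.

So $e^\top\bar Ke$ grows by at most $2\eta_t\zeta+4\eta_t^2$ per step, and it stays below $\mathcal PN^{-8}$. Since $\bar K\succeq\kappa I$, we get $\|e^t\|_1\le\mathcal PN^{-3}$. Also,
$$\mathbf y^\top A^t_*=\frac{\mu_tN\bar y-\mathbf y^\top r^t}{\kappa+\kappa_1N}.$$
We conclude that
$$|\tilde\Gamma^t_n-\mu_t|\le\mathcal PN^{-3},\qquad A^t_n\le\mathcal P/N,\qquad|\mathbf y^\top A^t|\le\mathcal P/N.\tag{11}$$

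**Step 2: All tokens share one query.** Put $q^t=Q^te_0$. We have
$$\langle\hat x_{n',i'},\hat x_{n,i}-e_0\rangle=\mathbb 1[n=n']+O(\varepsilon^2).$$
Summing (8), and using (10), (11) and the bounds on $Q^0$, gives $q^t_{n,i}=q^t+\mathbf o$.

Call a test sequence *separated* if $|\langle\xi,\xi_n\rangle|\le\varepsilon^4$ for every $n$. The same computation gives $q_i^t=q^t+\mathbf o$ for a separated sequence with $\|Q^0\xi\|\le N^{-1/10}$.

**Step 3: Training follows the population flow.** Define
$$a^t=\sum_{t'<t}\eta_{t'}\sum_n\alpha_n^{t'}y_n\bar c(q^{t'};X_n).$$
By (7), (9) and Step 2, we have $\frac3\varepsilon\Pi\nabla\tilde g^t(\hat z_{n,i}^t)=a^t+\mathbf o$. Here (11) bounds both the contribution of example $n$ itself and that of the term $6\kappa_2c$.

Applying (8) to $e_0$, the pair $\vartheta^t=(a^t,q^t)$ satisfies
$$\vartheta^t=\sum_{t'<t}\eta_{t'}\sum_n\alpha_n^{t'}U_n(\vartheta^{t'})+\mathbf o .$$

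By (10) and the definition of $a^t$, this path has length at most $\mathcal P$. Since $\eta_t(\alpha^t-\alpha_*^t)=e^{t+1}-e^t$, summation by parts replaces $\alpha$ by $\alpha_*$ at a cost of $\mathcal P\max_t\|e^t\|_1=\mathbf o$. We then replace $\alpha_*$ by uniform weights, and $\operatorname{avg}_nU_n$ by $\nabla J$, each at a cost of $\mathbf o$.

Lemma 5(b), applied to the piecewise constant interpolation, now yields
$$\vartheta^t=\vartheta_*(\tau_t)+\mathbf o.\tag{12}$$

**Step 4: Test predictions.** By (7), (9), (11) and Step 2, every separated sequence satisfies
$$\operatorname{avg}_i\tilde g^t(\hat z_i)=b_t+\tfrac{\varepsilon^2}3\big(\langle a^t,\operatorname{avg}_i\bar c(q_i^t;X)\rangle+\mathbf o\big).\tag{13}$$
The number $b_t$ collects the terms $\kappa_1+\kappa_2\varepsilon^2\|c'\|^2$, and does not depend on $X$.

For a training sequence $X_n$, the same identity holds with $\kappa y_nA^t_n$ added on the right, and its left side equals $y_n\tilde\Gamma^t_n$. Average these identities over $n$. By (11), (12) and $\mathbb E\bar v_\beta=0$,
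$$b_t=\bar y\mu_t-\kappa\,\mathbf y^\top A^t/N+\varepsilon^2\mathbf o=\varepsilon^2\mathbf o .$$
The last equality uses $|\bar y\mu_t|\le\mathcal PN^{-7/5}$ and $\varepsilon^2=N^{-5/4}$.

Set $c_t=3\nu/(\sqrt{dm}\,\varepsilon^2a_*(\tau_t))$, and note that $a_*(\tau_t)\ge L^{-2}$. Item 1 of Lemma 1, (12) and (13) give, on separated sequences,
$$c_tf_{\theta^t}(X)=\operatorname{avg}_i\bar v(q_i^t;X)+\mathbf o .$$
There are three cases for a test sequence.

- It is separated and $\|Q^0\xi\|\le N^{-1/10}$. Then $c_tf_{\theta^t}=\bar v_{\beta(\tau_t)}+\mathbf o$.
- It is separated and $\|Q^0\xi\|$ is larger. This has probability at most $N^{-1/10}$, and $|c_tf_{\theta^t}|\le2$.
- It is not separated. This has probability at most $2N\varepsilon^{-8}/d\le2N^{-6}$, and $|c_tf_{\theta^t}|^2\le\mathcal P\varepsilon^{-4}=\mathcal PN^{5/2}$.

The mean squared difference in (b) is therefore $\mathbf o$, which proves (b). Part (c) follows from (b) and Lemma 5(a), since $2L^{-2}+8\sqrt2L^{-5/2}\le1/L$ for $L\ge8$.

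**Step 5: Drift and training error.** We have $s_t=O(L^5/(d\varepsilon^2))$, $\|g^t\|\le s_tB$ and $\|M^t-M^0\|\le\frac2d(s_t^2B^4+\zeta)$. With $B=2\sqrt d$, item 4 of Lemma 1 bounds the total drift by
$$O\big(L^{10}\varepsilon^{-4}d^{-1/2}+\zeta\big)\le1/N .$$
By (11), each $\tilde\Gamma_n^t$ is at least $\kappa/(4LN)$. This exceeds the error in item 1 of Lemma 1, so the training error is zero. ∎

**Corollary 7.** *For the rotary task with $T\ge800$, there are $N,d,m_0=T^{O(1)}$ such that, with $\varepsilon=N^{-5/8}$, both of the following hold.*

- *For every $u$ and every width $m\ge m_0$, with probability at least $1-T^{-4}$, gradient descent on $N$ samples reaches $\mathcal L_{\mathcal D}\le17/T$ within distance $1/N$ of initialization. With normalized steps this takes $T^{O(1)}$ iterations, independently of $m$.*
- *Every kernel method using fewer than $10^{\lfloor T/200\rfloor}$ samples has expected loss $\mathcal L_{\mathcal D}\ge0.96$ for some $u$.*

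*Proof.* Apply Theorem 6 with $L=T^4$, and Lemma 4. With $\nu h_t=N^{-8}$, the number of iterations is $L^5N^8$. ∎

### 4.6 Discussion

**Bounded drift and laziness.** For this architecture, large width and small drift together do not imply kernel-like generalization. This does not contradict the upper bound of Mwigo & Dasgupta or the squared-loss theorem of Wu et al. (2023). It shows that the feature-learning regime they set aside already occurs inside the bounded-drift class.

**Prediction without training.** Theorem 6(b) determines the test predictor, up to scale, from the two-variable equation (6). At $\tau\approx1/L$ the training error is already zero, but $\beta=O(L^{-2})$. The output is then essentially the average of the values, whose correlation with the label is $T^{-1/2}$. Generalization comes later, as attention sharpens.

**Comparison with norm-based bounds.** Those bounds increase with $R_Q$ and $R_K$. The leading term of Corollary 3 decreases with them at fixed $R_O$, because along the flow every movement of attention increases the normalized margin.

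## 5 Limitations

**Training time.** The polynomial iteration count requires normalized steps. A constant step obeys the same theorems, but takes time exponential in $\sqrt m$ for fixed data.

**The data model.** Theorem 6 uses a high-dimensional context vector and a signal strength matched to the sample size. Its exponents are large and have not been optimized. The kernel lower bound concerns $\mathcal L_{\mathcal D}$, and we do not claim it for classification error.

**Scope of the general bound.** The width threshold in Theorem 2 and Corollary 3 comes from compactness and is not explicit. Theorem 6 does not rely on either result. All results concern one attention layer with one head.

## 6 Conclusion

A wide shallow Transformer trained on the cross-entropy loss follows a nonlinear margin flow at bounded drift. Its normalized margin never falls below that of its tangent kernel, and on retrieval tasks it learns from exponentially fewer samples than any kernel method. Distance from initialization alone therefore cannot tell whether a Transformer is learning features.

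## A Proof of Lemma 1

Here $\mathcal P_0$ denotes any quantity bounded by $(2dBS)^{O(1)}$. Put $V=\sqrt d\,W_V$, with rows $V_l$, and $\omega=\sqrt m\,w_O$. At initialization their entries are standard Gaussian, and
$$\hat F_\theta(X)=\operatorname{avg}_i\hat g(z_i),\qquad\hat g(z)=\operatorname{avg}_{l\le m}\,\omega_l\,\sigma(\langle V_l,z\rangle).$$

**The initialization event.** For $m$ as in the lemma, the following hold with probability $1-\zeta$.

- $\|w_O^0\|\le2$ and $\max_l(\|V^0_l\|+|\omega^0_l|)\le m^{1/48}$.
- $\|W^\top W/m-I/d\|\le\mathcal P_0m^{-1/3}$ for $W\in\{W_Q^0,W_K^0,W_V^0\}$.
- For each $\varphi\in\{1,\ \omega V^{(i)},\ V^{(i)}V^{(j)}\}$ and each intersection $\mathcal A$ of two half-spaces, the average over $l$ of $\varphi\,\mathbb 1[V_l^0\in\mathcal A]$ is within $m^{-1/3}$ of its mean.

The first two follow from Gaussian tail bounds and Chebyshev's inequality. For the third, these sets induce at most $m^{O(d)}$ subsets of the rows. Symmetrization and Massart's lemma bound the expected supremum by $O(\sqrt{d\log m/m})$. Markov's inequality and a union bound over $\varphi$ then apply.

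**A priori bounds.** Let $D^t=\sum_n\alpha^t_ny_n\nabla_M\hat F_{\theta^t}(X_n)$. Then
$$W_Q^{t+1}=W_Q^t+\frac{h_tW_K^tD^t}{\sqrt m},\qquad W_K^{t+1}=W_K^t+\frac{h_tW_Q^t(D^t)^\top}{\sqrt m}.\tag{14}$$

Suppose that so far $\|V-V^0\|\le1$ and all three weight matrices have operator norm at most $2\sqrt{m/d}$. Then
$$\|\nabla_{w_O}\hat F\|\le2B,\qquad\|\nabla_{W_V}\hat F\|\le\|w_O\|B\sqrt{d/m},\qquad\|D\|\le2B^3\|w_O\|.$$
Summing over total time at most $S+1$ shows that $\|w_O\|$, $\|D\|$, $R_Q$ and $R_K$ are at most $\mathcal P_0$, and that $R_V\le\mathcal P_0/\sqrt m$. For large $m$, this restores the hypothesis at the next step. The bounds therefore hold throughout.

**Item 1.** We have
$$\nabla\hat g^t(z)=\operatorname{avg}_l\,\omega_l^t\,\mathbb 1[\langle V^t_l,z\rangle>0]\,V_l^t,\qquad\omega_l^t=\omega_l^0+\sum_{t'<t}h_{t'}\sum_n\alpha_n^{t'}y_n\operatorname{avg}_i\sigma(\langle V_l^{t'},z^{t'}_{n,i}\rangle).$$
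In particular, $|\omega_l^t|\le\mathcal P_0m^{1/48}$. By Cauchy–Schwarz, replacing every row outside the indicator by its initial value costs at most $\mathcal P_0m^{-1/2+1/48}$.

The indicator can differ from its initial value only if $\|V_l^t-V_l^0\|>m^{-1/3}$ or $|\langle V^0_l,z\rangle|\le m^{-1/3}\|z\|$. At most $m^{2/3}$ rows satisfy the first condition, and at most $2m^{2/3}$ satisfy the second. Their total contribution is at most $\mathcal P_0m^{-1/3+1/24}$.

After these replacements, the third initialization event applies. The $\omega^0$ term has mean zero. The remaining terms have means
$$\mathbb E\,V_lV_l^\top z'\,\mathbb 1[\langle V_l,z'\rangle>0,\ \langle V_l,z\rangle>0]=\nabla_zK(z',z).$$
Hence
$$\sup_{z\ne0}\|\nabla\hat g^t(z)-\nabla g^t(z)\|\le\mathcal P_0m^{-1/4}.\tag{15}$$
Both functions satisfy $g(z)=\langle z,\nabla g(z)\rangle$, which gives item 1.

At $t=0$, (15) and the bound on $\nabla_{W_V}\hat F$ show that all hidden-weight gradients of $\hat F$ vanish as $m$ grows. The readout block of the tangent kernel converges by the third event. This proves the statement about the NTK.

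**Item 2.** Multiplying the updates in (14) gives
$$M^{t+1}-M^t=\frac{h_t}m\big(W_K^\top W_KD+DW_Q^\top W_Q\big)+\frac{h_t^2}{m^{3/2}}DW_Q^\top W_KD=\frac{2h_t}d\big(D^t+O(\mathcal P_0m^{-1/3})\big).$$
By (15), $D^t$ is within $\mathcal P_0m^{-1/4}$ of $\sum_n\alpha_n^t\nabla_M\Gamma_n$.

**Item 3.** Let $u_n=y_nf_{\theta^t}(X_n)$ and $u_+=\max(\min_nu_n,0)$. Since $\sum_n(1+e^{u_n})^{-1}\ge e^{-u_+}/2$, we have $\alpha_n^t\le2e^{-(u_n-u_+)}$. Thus
$$\sum_n\alpha^t_n(u_n-u_+)\le2N/e.$$
Multiply by $\sqrt{d/m}$ and use the estimate proved for item 1.

**Item 4.** We have already bounded $R_V$. The replacement argument of item 1, applied to $R_O^2=\operatorname{avg}_l(\omega_l^t-\omega_l^0)^2$, gives
$$R_O^2=\|g^t\|^2+O(\mathcal P_0m^{-1/4}).$$
By (14) and the computation in item 2,
$$W_Q^t-W_Q^0=\frac d2\,\frac{W_K^0(M^t-M^0)}{\sqrt m}+O(\mathcal P_0m^{-1/3}).$$
The second initialization event then gives $R_Q^2=\frac d4\|M^t-M^0\|^2+O(\mathcal P_0m^{-1/3})$. The argument for $R_K$ is symmetric.

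All errors are at most $\zeta$ once the constant in the width condition is large enough. ∎
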